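# A Sharp Tolerance Threshold for Regression with Adaptive Square-Exponential Predictive Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the stopping tolerance of Tokdar's adaptive Gaussian predictive process must be for the posterior to remain accurate. The setting is regression on $[0,1]^p$ with $n$ evenly spread design points, Gaussian noise of known variance, and a unit variance, isotropic square-exponential covariance with unknown inverse range $\beta$. At each $\beta$, pivoted Cholesky factorization selects knots from the design points until all residual standard deviations are at most $\kappa=n^{-\gamma}$. For Hölder smoothness $\alpha\ge1$ and a gamma prior on $\beta^p$, we show that the posterior contracts in the empirical $L^2$ norm with the minimax exponent $\alpha/(2\alpha+p)$ if and only if $\gamma\ge(2\alpha-1)/(4\alpha+2p)$. The necessity holds for every prior on $\beta$. It comes from a layer along the boundary where, for an explicit regression function, the error is at least $\kappa^{1+o(1)}$. If candidate knots are also placed in a margin outside the cube, then $\gamma\ge\alpha/(4\alpha+2p)$ is enough.

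## 1 Introduction

A square-exponential Gaussian process with a random range parameter is a standard prior for nonparametric regression. With a suitable prior on the range, its posterior attains the minimax rate $\epsilon_n=n^{-\alpha/(2\alpha+p)}$, up to logarithms, at every Hölder smoothness $\alpha$ (van der Vaart and van Zanten, 2009). For large $n$ the process is often replaced by a predictive process, which is its conditional mean given its values at a few knots (Tokdar, 2007; Banerjee et al., 2008).

Tokdar (2011) proposed choosing the knots afresh at every value of the covariance parameters. His algorithm takes them greedily from the design points and stops when the largest residual standard deviation falls to a tolerance $\kappa$. He proved that the prior is then perturbed by $O(\kappa\sqrt{\log n})$ at the design points, and pointed out that no corresponding bound was available for the posterior.

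Later work has mostly treated a given covariance function. The decay of the residual variance along the greedy sequence is studied by Santin and Haasdonk (2017) and Neumayer et al. (2026). For variational posteriors, Burt et al. (2020) and Nieman et al. (2022) give sufficient conditions for accuracy in terms of the residual covariance matrix. The latter authors require, among other things, a residual trace of order $n\epsilon_n^2$, which the stopping rule guarantees when $\kappa\le\epsilon_n$. The lower bounds of Burt et al. (2020) and Nieman et al. (2023) concern the number of inducing variables. Kim et al. (2025) obtain adaptive rates for other finite rank priors by placing a prior on the resolution.

Counting knots does not show what tolerance is needed, because the posterior can obtain more knots by moving to a shorter range. We first observe that this freedom does not rescue a fixed tolerance (Section 2.2). We then take $\kappa=n^{-\gamma}$ in the regression model of Section 2.1, with $0<\gamma<1/2$ and knots inside the design cube. We exhibit regression functions of any finite smoothness at which the contraction exponent is at most $(1+2p\gamma)/(2p+2)$, whatever the prior on the range (Section 3.1). An upper bound shows that, for $\alpha\ge1$, this obstruction determines the exact threshold for the minimax exponent (Section 3.2). The critical tolerance exceeds $\epsilon_n$ by a power of $n$.

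Several ideas come from kernel approximation theory. Gaussian approximations saturate when the width is tied to the spacing of the centres (Maz'ya and Schmidt, 1996). Smooth targets can be approximated at twice the usual order (Schaback, 1999; see Rudi et al., 2015, for a related effect in Nyström regression), and our upper bound uses this doubling argument. A boundary can limit the approximation order of surface splines (Johnson, 1998), and moving centres outside the domain is a known numerical remedy (Fornberg et al., 2002). Our main contribution is a boundary lower bound with the sharp power of $\kappa$ for greedy knots in any fixed dimension, together with the posterior threshold it implies.

## 2 Adaptive predictive process regression

### 2.1 Definition

Let $T=[0,1]^p$, and let $\omega$ be a centred Gaussian process on $\mathbb R^p$ with covariance $\psi_\beta(s,t)=\exp(-\beta^2|s-t|^2)$. Fix a finite candidate set $S$ and a tolerance $\kappa\in(0,1)$. The algorithm repeatedly selects a point of $S$ at which the conditional variance of $\omega$, given its values at the earlier knots, is largest. It stops when this largest variance is at most $\kappa^2$. Ties are broken by a fixed ordering of $S$.

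Write $X$ for the set of knots, $\nu(t)=E\{\omega(t)\mid\omega(X)\}$ for the predictive process and $\xi=\omega-\nu$ for the residual. The paths of $\nu$ lie in
$$V_\beta=\operatorname{span}\{\psi_\beta(\cdot,t):t\in X\}.$$

We observe $y_i=f_0(x_i)+\sigma\varepsilon_i$, $i=1,\dots,n$, with independent standard normal errors and known $\sigma>0$. The prior $\Pi$ draws $\beta$ and then gives $f$ the law of $\nu$. Errors are measured by $\|f\|_n^2=n^{-1}\sum_i f(x_i)^2$. The posterior *contracts with exponent $r$* at $f_0$ if
$$E_{f_0}\Pi(\|f-f_0\|_n>n^{-r+\delta}\mid y)\to0\quad\text{for every }\delta>0.$$

All cubes below are closed and parallel to the axes. We assume that the points $x_i\in T$ satisfy the following condition.

**(D)** There are $c_0\ge1$ and $h_n=n^{-1/p+o(1)}$ such that every cube $Q\subset T$ of side at least $h_n$ contains between $n\operatorname{vol}(Q)/c_0$ and $c_0n\operatorname{vol}(Q)$ design points.

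Regular grids satisfy (D). So do independent samples from a density bounded away from zero and infinity, almost surely for large $n$.

In Section 3 the set $S$ contains the design points and has $O(n)$ elements. We call it *interior* if $S\subset T$. This includes Tokdar's choice $S=\{x_1,\dots,x_n\}$. We call it *padded* if, for a fixed $b_0>0$, it lies in $T^+=[-b_0,1+b_0]^p$ and meets every subcube of $T^+$ of side $h_n$.

The class $C^\alpha(T)$ consists of restrictions to $T$ of functions on $\mathbb R^p$ with bounded derivatives up to order $\lceil\alpha\rceil-1$, those of the highest order being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$.

### 2.2 Need for a vanishing tolerance

A fixed tolerance ties the spacing of the knots to the range, so the classical saturation effect applies.

**Proposition 2.1.** *Fix $\kappa\in(0,1)$. Let $f_0$ be continuous on $T$ and not the restriction of an entire function. Then there is $\epsilon>0$ such that $\|g-f_0\|_{L^2(T)}\ge\epsilon$ for every finite $S\subset T$, every $\beta>0$ and every $g\in V_\beta$.*

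All proofs are in Appendix A. At such an $f_0$, no prior on $\beta$ makes the posterior consistent in $L^2(T)$. We therefore take $\kappa=n^{-\gamma}$ from now on, with $\gamma>0$ fixed.

## 3 Posterior accuracy

### 3.1 Lower bound

Define
$$r_\alpha=\frac{\alpha}{2\alpha+p},\qquad r_\partial=\frac{1+2p\gamma}{2p+2}.$$

**Theorem 3.1.** *Assume (D), let $S$ be interior, and let $f_0(t)=1+(t_1-\frac12)_+^k$ for an integer $k\ge1$. Give $\beta$ any prior, which may depend on $n$. Then the following hold for every $\delta>0$.*

*(i) For every $\gamma>0$,*
$$E_{f_0}\Pi\Big(\sup_T|f-f_0|\le\kappa n^{-\delta}\ \Big|\ y\Big)\to0.$$

*(ii) For $0<\gamma<1/2$,*
$$E_{f_0}\Pi\big(\|f-f_0\|_n\le n^{-r_\partial-\delta}\mid y\big)\to0.$$

The function $f_0$ belongs to $C^\alpha(T)$ whenever $k\ge\alpha$. By part (i), the tolerance, which bounds the perturbation of the prior from above, also bounds the uniform posterior error from below. The proof is uniform in $\beta$, so it covers data-driven choices of $\beta$ as well.

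### 3.2 Upper bound and threshold

**Theorem 3.2.** *Assume (D), let $f_0\in C^\alpha(T)$ with $\alpha>0$, and give $\beta^p$ a fixed gamma prior.*

*(i) If $S$ is interior, the posterior contracts with exponent $\min(r_\alpha,r_\partial,2\gamma)$.*

*(ii) If $S$ is padded, it contracts with exponent $\min(r_\alpha,2\gamma)$.*

Put $\gamma^*=(2\alpha-1)/(4\alpha+2p)$. Then $r_\partial\ge r_\alpha$ exactly when $\gamma\ge\gamma^*$, and $2\gamma\ge r_\partial$ exactly when $\gamma\ge1/(2p+4)$. For $\alpha\ge1$ we have $1/(2p+4)\le\gamma^*<1/2$. The two theorems therefore combine as follows.

**Corollary 3.3.** *Assume (D), an interior $S$, a gamma prior on $\beta^p$ and $\alpha\ge1$. The posterior contracts with exponent $r_\alpha$ at every $f_0\in C^\alpha(T)$ if and only if $\gamma\ge\gamma^*$. For $1/(2p+4)\le\gamma<\gamma^*$, the largest exponent valid at every $f_0\in C^\alpha(T)$ is exactly $r_\partial$.*

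In particular, with interior candidates, a tolerance $n^{-\gamma}$ serves all $\alpha\ge1$ at once if and only if $\kappa^2\le n^{-1}$. With padded candidates, $\kappa^2\le n^{-1/2}$ suffices.

### 3.3 Geometric explanation

The following informal calculation explains the exponents. Take $p=1$ and measure distance in units of $1/\beta$. Suppose that $g(t)=\sum_j a_je^{-(t-t_j)^2}$, with all $t_j\ge0$, agrees with the constant $1$ on the positive half line to accuracy $\epsilon$, derivatives included.

To the left of the origin, $g$ must fall from one to zero, so $g'$ is not small. But the squared reproducing kernel norm of $g'$ equals $-\sum_j a_jg''(t_j)$, which is at most $\epsilon\sum_j|a_j|$. The coefficients must therefore be of order at least $1/\epsilon$. This gives the covariance matrix of the knots an eigenvalue of order at most $\epsilon^2$.

Pivoting does not directly exclude one small eigenvalue. It does imply that only a small fraction of the eigenvalues can lie far below $\kappa^2$. The proof multiplies the coefficients by polynomials to turn one small eigenvalue into too many, unless $\epsilon\ge\kappa^{1+o(1)}$.

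An error of size $\kappa$ on a layer of width $1/\beta$ contributes $\kappa^2/\beta$ to the mean squared error. Increasing $\beta$ narrows the layer but raises the posterior variance, which is about $\beta^p/n$. The two terms balance at $n^{-2r_\partial}$.

## 4 Discussion

The restriction of the knots to the design points has a statistical cost. In the setting of Corollary 3.3, when $\alpha>1$ and $\alpha/(4\alpha+2p)\le\gamma<\gamma^*$, the algorithm loses a power of $n$ on the design points and attains the minimax exponent on a padded set. In both cases it uses at most $n^{o(1)}\beta^p$ knots for $\beta\ge1$ (Lemma A.3).

We have not determined the exact exponent for $\gamma<1/(2p+4)$, the threshold for $\alpha<1$, or whether the sufficient condition for padded sets is necessary. Covariances with a separate range for each coordinate, or with an unknown amplitude, are not covered.

The results are asymptotic and concern exponents only. They do not suggest that the tolerance in Tokdar's examples was too large. His simulated regression has $n=10^4$ and $\kappa^2=10^{-4}$, which agrees with the choice $\kappa^2=1/n$.

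## A Technical details

### A.1 Conventions

In Sections A.1–A.5, $n$ is large and
$$L=\log n,\qquad D=\lceil L\log L\rceil,\qquad \ell=L^{1/(4p)},\qquad w(s)=e^{-|s|^2/\ell}.$$
We write $u\lessapprox v$ for $u\le n^{o(1)}v$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n^{-A})$ for every $A$. These estimates, and the positive constants $c,C$, may depend on the fixed parameters of the theorems. They are uniform in $\beta$, in the knots and in the auxiliary functions considered.

Unless stated otherwise, we multiply all coordinates by $\beta$. The domain becomes $\beta T$ and the covariance becomes $\phi(s-t)$, where $\phi(z)=\exp(-\sum_i z_i^2)$. Let $H$ be its reproducing kernel Hilbert space. For $Y\subset X$, let $K_Y$ be the covariance matrix of $\omega(Y)$. Note that $|X|\le n^2$. By the spectral representation and the Cauchy–Schwarz inequality, every $g\in H$ is entire and
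$$|g(z)|\le\|g\|_H\,e^{2|\operatorname{Im}z|^2}.\tag{1}$$

For a signed measure $a$ with finite total variation $\|a\|_1$, put
$$\mathcal E_\tau(a)=\iint\phi(s-t)^\tau a(ds)a(dt)=(4\pi\tau)^{-p/2}\int|\hat a(\theta)|^2e^{-|\theta|^2/(4\tau)}d\theta.$$
Thus $\mathcal E(a):=\mathcal E_1(a)=\|\phi*a\|_H^2=\operatorname{Var}\int\omega\,da$. Splitting the last integral at $|\theta|^2=4M$ gives
$$\mathcal E_\tau(a)\le e^{(\tau-1)M}\mathcal E(a)+Ce^{-cM}\|a\|_1^2,\qquad 1\le\tau\le4p+1,\ M>0.\tag{2}$$

We use two classical inequalities for a polynomial of degree $j$ bounded by one on $[-1,1]^p$. Its first partial derivatives are at most $j^2$ there (Markov). At complex distance $u\le1$ from the cube, its modulus is at most $\exp(Cj\sqrt u)$ (Bernstein).

### A.2 Preliminary lemmas

**Lemma A.1.** *If $Y\subset X$ has $N$ points and $x>0$, then at most $2N\log N/x$ eigenvalues of $K_Y$ are less than or equal to $\kappa^2e^{-x}$.*

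*Proof.* In the order of selection, $K_X=U\Lambda U'$, where $U$ is unit lower triangular and $\Lambda$ is diagonal with entries exceeding $\kappa^2$. Each entry of $U$ is a conditional covariance divided by the largest conditional variance at that step, so $|U_{ij}|\le1$. Dropping the columns outside $Y$ gives $K_Y\succeq\kappa^2U_{YY}U_{YY}'$.

The eigenvalues of $U_{YY}U_{YY}'$ have product one and are at most $N^2$. If $j$ of them are at most $e^{-x}$, then $1\le e^{-jx}N^{2N}$. ∎

**Lemma A.2.** *Let $h$ be entire and real on $\mathbb R^p$, with $|h(z)|\le2ne^{2|\operatorname{Im}z|^2}$. Let $Q$ be a cube of side $\sqrt L$.*

*(i) Within complex distance $\sqrt L$ of $Q$, the function $h$ differs negligibly from a polynomial of degree at most $D$.*

*(ii) Within complex distance $\ell^{-1/4}\sqrt L$ of $Q$, we have $|h|\lessapprox\sup_Q|h|+\mathrm{negl}$.*

*(iii) On some subcube of $Q$ of side $L^{-2}$, we have $|h|\ge\frac12\sup_Q|h|-\mathrm{negl}$.*

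*Proof.* On the complex ball of radius $4\sqrt{pL}$ about the centre of $Q$, we have $|h|\le n^C$. On the ball of half that radius, the Taylor polynomial $P$ of degree $D$ therefore has error at most $n^C2^{-D}$. This proves (i).

Bernstein's inequality gives (ii), because $\exp(CD\ell^{-1/8})=n^{o(1)}$.

For (iii), take a subcube containing a maximizer of $|P|$ on $Q$. By Markov's inequality, $P$ varies on it by at most $CD^2L^{-5/2}\sup_Q|P|$, and $D^2L^{-5/2}\to0$. ∎

**Lemma A.3.** *(i) A cube of side $\sqrt L$ contains at most $CD^p$ knots.*

*(ii) Every signed measure $a$ on $X$ satisfies $\|a\|_1\le n^C\mathcal E(a)^{1/2}$.*

*Proof.* (i) Let $Y$ be the set of knots in the cube. Apply Lemma A.2(i) to each $\phi(\cdot-s)$, $s\in Y$. It shows that $K_Y$ is negligibly close, in operator norm, to a matrix of rank at most $\binom{D+p}{p}$. By Lemma A.1 with $x=8L$, at least half the eigenvalues of $K_Y$ exceed $\kappa^2n^{-8}$. Hence $|Y|\le2\binom{D+p}{p}$.

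(ii) Let $t_0$ be a knot at which $|a|$ is largest. Consider any $Y\subset X$ that contains $t_0$ and has $2\le N=|Y|\le L^{2p}$. We use a maximal volume choice, as in Gu and Eisenstat (1996). Put $\lambda=\kappa^2/n^2$, and choose $Z$ to maximize $\lambda^{-|Z|}\det K_Z$ subject to $t_0\in Z\subset Y$.

Adding a point does not increase this quantity. So every point of $Y\setminus Z$ has conditional variance at most $\lambda$ given $\omega(Z)$. It follows that $K_Y$ has at least $N-|Z|$ eigenvalues no larger than $N\lambda\le\kappa^2/n$. Lemma A.1 gives
$$N-|Z|\le2N\log N/L\le(N-1)/\sqrt L.\tag{3}$$

Removing a point other than $t_0$ does not increase the quantity either. So the principal submatrix $\Gamma$ of $K_Z^{-1}$ on $Z\setminus\{t_0\}$ has diagonal entries at most $1/\lambda$. Let $v$ be the vector of covariances of these points with $t_0$. Block inversion gives
$$(K_Z^{-1})_{t_0t_0}=1+v'\Gamma v\le1+N^2/\lambda\le n^C.$$
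The left side is the squared norm of the minimal norm function in $H$ that equals one at $t_0$ and vanishes on $Z\setminus\{t_0\}$.

Start with $Y$ equal to the set of knots within distance $L$ of $t_0$. By (i), it has at most $L^{2p}$ points. Repeatedly replace $Y$ by $(Y\setminus Z)\cup\{t_0\}$. By (3), only $t_0$ remains after $J\le4p$ rounds. Let $h$ be the product of $\phi(\cdot-t_0)$ and the $J$ functions so obtained.

Then $h(t_0)=1$, and $h$ vanishes at all other knots within distance $L$ of $t_0$. At the remaining knots, $|h|\le n^Ce^{-L^2}$. Therefore $|\int h\,da|\ge\|a\|_1/(2n^2)$.

In the Hilbert space of a product of kernels, the norm of a product of functions is at most the product of their norms (Aronszajn, 1950). So $h$ has norm at most $n^C$ for the kernel $\phi^{J+1}$, and the Cauchy–Schwarz inequality gives $\mathcal E_{J+1}(a)\ge n^{-C}\|a\|_1^2$. Now apply (2) with $M$ a sufficiently large constant multiple of $L$. ∎

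### A.3 The boundary layer

**Lemma A.4.** *Suppose that all knots lie in the half space $\{t_1\ge0\}$, and let $\mathcal B=[0,L]\times[-L,L]^{p-1}$. If $g=\phi*a$, with $a$ supported on $X$ and $\|g\|_H\le n$, then*
$$\sup_{\mathcal B}|g-1|\ge\kappa\,n^{-o(1)}.$$

*Proof.* Fix $\delta>0$ and suppose that $\sup_{\mathcal B}|g-1|\le\epsilon:=\kappa n^{-\delta}$. We derive a contradiction for large $n$. By Lemma A.3, $\|a\|_1\le n^C$. Put
$$d=\lfloor L/\ell\rfloor,\qquad R=\ell\sqrt L,\qquad \eta=1/(\ell+1).$$
Factors of the form $\exp\{O(d\log L)\}$ are $n^{o(1)}$.

*Step 1: multiplying the coefficients.* For a nonzero real polynomial $q$ of degree at most $d$, define
$$b=qw\cdot a,\qquad G=\phi*b,\qquad F=\pi^{-p/2}\phi*(qw).$$
Completing the square gives $F(t)=P(t)e^{-\eta|t|^2}$, where
$$P(t)=(1-\eta)^{p/2}\big(e^{(1-\eta)\Delta/4}q\big)\big((1-\eta)t\big).$$
Here $\Delta$ is the Laplacian, and the exponential series terminates. The map $q\mapsto P$ is invertible on polynomials of degree at most $d$, and its inverse increases coefficients by at most $\exp\{O(d\log L)\}$.

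Normalize $q$ so that $\max_{[0,1]^p}|P|=1$. By repeated use of Markov's inequality, the coefficients of $P$, and hence those of $q$, are at most $n^{o(1)}$. It follows that
$$(1+|s|)^{2d+2}|q(s)w(s)|\lessapprox e^{-|s|^2/(2\ell)}.\tag{4}$$
In particular, $\|b\|_1\le n^C$, and the measure $(1+|s|)^{2d+2}|b|$ has negligible mass on $\{|s|>R\}$.

Differentiating the Fourier transform of $w$ shows that $q(s)w(s)=\int e^{i\theta\cdot s}v(\theta)\,d\theta$, with $|v(\theta)|\lessapprox e^{-\ell|\theta|^2/8}$. For complex $z$, another completion of the square gives
$$I(z,\theta):=\int e^{i\theta\cdot s}\phi(z-s)\{a(ds)-\pi^{-p/2}ds\}=\{g(z+i\theta/2)-1\}\,e^{i\theta\cdot z-|\theta|^2/4}.$$
Moreover $(G-F)(z)=\int I(z,\theta)v(\theta)\,d\theta$.

Let $z$ be within distance one of $\mathcal B$. For $|\theta|\le\ell^{-1/4}\sqrt L$, the second expression for $I$ and Lemma A.2(ii) give $|I|\lessapprox\epsilon$. For larger $|\theta|$, the first expression gives $|I|\le n^C$, and the integral of $|v|$ over this region is negligible. Thus $|(G-F)(z)|\lessapprox\epsilon$.

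If instead $z$ is within distance one of a real point $t$ with $|t|\ge L$, then $G(z)$ and $F(z)$ are both negligible by (4). The two cases cover the unit neighbourhood of the half space. Cauchy's estimates now give
$$\sup_{t_1\ge0}|\partial_1^j(G-F)(t)|\lessapprox\epsilon,\qquad 0\le j\le2d+2.\tag{5}$$

*Step 2: the new coefficients are large.* Choose $(x^*,t')\in[0,1]\times[0,1]^{p-1}$ with $|P(x^*,t')|=1$. Write $G_1(x)=G(x,t')$ and $F_1(x)=F(x,t')$. Then
$$G_1(x)=\int e^{-(x-s)^2}b_1(ds),$$
where $b_1$ is finitely supported in $[0,\infty)$ and $|b_1|$ is dominated by the first marginal of $|b|$.

Define the differential operators
$$\mathcal A=\partial_x+2\eta x,\qquad \mathcal C=-(1-\eta)\partial_s+2\eta s.$$
We have $\mathcal A^{d+1}F_1=0$ and $\mathcal A\,e^{-(x-s)^2}=\mathcal C\,e^{-(x-s)^2}$. The two operators act on different variables and so commute. Therefore
$$h(x):=\mathcal A^{d+1}G_1(x)=\int\mathcal C^{d+1}e^{-(x-s)^2}\,b_1(ds).$$
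Thus $h$ represents the functional $f\mapsto\int\mathcal C^{d+1}f\,db_1$ on the one-dimensional version of $H$. Applying this functional to $h$ itself gives
$$\sup_{\mathbb R}|h|^2\le\|h\|_H^2=\int\mathcal C^{d+1}\big\{\mathcal A^{d+1}(G_1-F_1)\big\}\,db_1\lessapprox\epsilon\|b\|_1+\mathrm{negl}.\tag{6}$$
The last step uses (4) and (5). The composed operator has order $2d+2$, and its coefficients are bounded by $n^{o(1)}(1+|s|)^{2d+2}$.

Now let $u(x)=e^{\eta x^2}G_1(x)$, so that $u^{(d+1)}=e^{\eta x^2}h$. Put $x_0=-\sqrt D$, and note that $e^{\eta D}=n^{o(1)}$. Since $b_1$ is supported on $[0,\infty)$, the function $u$ is negligible on the unit disc about $x_0$. Its Taylor coefficients at $x_0$ are therefore uniformly negligible. Taylor's formula of order $d$, from $x_0$ to $x^*$, yields
$$|u(x^*)|\lessapprox\sup_{\mathbb R}|h|+\mathrm{negl}.$$
On the other hand, (5) gives $|u(x^*)|\ge e^{-p}-o(1)$. Together with (6), this proves
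$$1\lessapprox\epsilon\|b\|_1.\tag{7}$$

*Step 3: counting eigenvalues.* By (4), $\|F\|_H\le\int|qw|\lessapprox1$. By (5) and the Cauchy–Schwarz inequality,
$$\mathcal E(b)=\int F\,db+\int(G-F)\,db\lessapprox\mathcal E(b)^{1/2}+\epsilon\|b\|_1.$$
Hence, using (7),
$$\mathcal E(b)\lessapprox1+\epsilon\|b\|_1\lessapprox\epsilon^2\|b\|_1^2.$$

Let $Y$ be the set of knots with $|t|\le R$, and let $b_Y$ be the vector of masses of $b$ on $Y$. Lemma A.3(i) gives $|Y|\le C(\ell D)^p=L^{p+1/4+o(1)}$. The mass of $|b|$ outside $Y$ is negligible. So $b_Y\ne0$ by (7), and for large $n$,
$$b_Y'K_Yb_Y\le n^{o(1)}\epsilon^2|Y|\,|b_Y|^2\le\kappa^2n^{-\delta}|b_Y|^2.$$

By homogeneity, both conclusions hold for every nonzero $q$ of degree at most $d$. The linear map $q\mapsto b_Y$ is therefore injective, and $K_Y$ has at least
$$\binom{d+p}{p}\ge cL^{p-1/4}$$
eigenvalues no larger than $\kappa^2n^{-\delta}$. Lemma A.1 with $x=\delta L$ allows at most $L^{p-3/4+o(1)}$ such eigenvalues. This is a contradiction. ∎

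### A.4 Proof of Theorem 3.1

Given $\beta$, write $f=\sum_jz_je_j$, where $(e_j)$ is an $H$-orthonormal basis of $V_\beta$. Under the prior, $z$ is standard normal. Under the posterior it is Gaussian with covariance at most the identity. Its mean minimizes $|z|^2+\sigma^{-2}\sum_i\{y_i-f(x_i)\}^2$, and so has squared length at most $|y|^2/\sigma^2$. Thus
$$\Pi(\|f\|_H>n\mid\beta,y)\le(|y|^2/\sigma^2+|S|)/n^2.$$
The right side does not depend on $\beta$ and has expectation $O(1/n)$. We may therefore restrict attention to $f\in V_\beta$ with $\|f\|_H\le n$.

*Small $\beta$.* Suppose $\beta\le4L$, and use the original coordinates. By (1), $f$ is within $1/n$ on $T$ of its Taylor polynomial $P$ of degree $\lceil L^3\rceil$.

The function $f_0$ equals polynomials $f_-$ and $f_+$ on the two halves $T_-$ and $T_+$ of $T$. By Markov's inequality, $|P-f_\pm|$ is at least half its maximum over $T_\pm$ on a subcube of side $cL^{-6}$. So (D) gives
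$$\sup_{T_\pm}|P-f_\pm|\le L^C\|P-f_0\|_n.$$
At a common point of the two halves, $\partial_1^k(P-f_-)$ and $\partial_1^k(P-f_+)$ differ by $k!$. Applying Markov's inequality $k$ times gives $k!\le L^C\|P-f_0\|_n$. Hence $\|f-f_0\|_n\ge L^{-C}$, which excludes the events in both (i) and (ii).

*Part (i).* For $\beta\ge4L$, the cube $\beta T$ contains at least $(\beta/4L)^{p-1}$ translates of $\mathcal B$ along the face $t_1=0$, with disjoint interiors. The rescaled $f_0$ equals one on each of them. Lemma A.4 applies to each by translation invariance, which proves (i).

*Part (ii).* Put $\beta_*=n^{(1-2\gamma)/(p+1)}$. Then $\beta_*\to\infty$, $\beta_*h_n\le L^{-2}$ and
$$\kappa^2/\beta_*=\beta_*^p/n=n^{-2r_\partial}.$$

Suppose first that $4L\le\beta\le\beta_*$. By Lemmas A.4 and A.2(iii), each of the translates above contains a cube of side $L^{-2}$ on which the error is at least $\kappa n^{-o(1)}$. By (D), each such cube contains at least $cn(\beta L^2)^{-p}$ design points. No point is counted more than $2^p$ times. Summing gives
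$$\|f-f_0\|_n^2\ge n^{-o(1)}\kappa^2/\beta\ge n^{-2r_\partial-o(1)}.$$

Suppose next that $\beta>\beta_*$. Let $\Sigma$ be the prior covariance matrix of $\nu$ at the design points. Its diagonal entries are at least $1-\kappa^2\ge3/4$. It is dominated by the covariance matrix of $\omega$, whose row sums are at most $Cn\beta_*^{-p}$ by (D). Comparing the trace with this bound on the operator norm shows that at least $j=\lceil c\beta_*^p\rceil$ eigenvalues of $\Sigma$ are at least $1/2$.

Given $\beta$ and $y$, the vector of values $f(x_i)$ is Gaussian with covariance $\sigma^2\Sigma(\Sigma+\sigma^2I)^{-1}$. So $n\|f-f_0\|_n^2$ stochastically dominates $c\chi_j^2$, whatever the posterior mean. Since $j\to\infty$, the conditional probability of $\|f-f_0\|_n\le n^{-r_\partial-\delta}$ tends to zero, uniformly in $y$ and $\beta>\beta_*$.

Averaging over the posterior of $\beta$ completes the proof. ∎

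### A.5 Proof of Theorem 3.2

Let $r\in(0,1/2)$ be the claimed exponent, and put $\beta_n=n^{(1-2r)/p}$. Let $T_S=T$ in case (i) and $T_S=T^+$ in case (ii). In Steps 1 and 2 we take $\beta\in[\beta_n,2\beta_n]$, so that $\beta h_n\le L^{-2}$ and $\beta/L\to\infty$.

*Step 1: integrals of the residual.* The standard deviation of $\xi(t)$ is the supremum of $|h(t)|$ over all $h\in H$ that vanish on $X$ and have $\|h\|_H\le1$. Such functions are bounded by $\kappa$ at the candidate points. By Lemma A.2(iii), they are bounded by $3\kappa$ throughout $\beta T_S$.

Write $\xi(t)=\int\omega\,d\lambda_t$, where $\lambda_t$ is the unit mass at $t$ minus a measure $a_t$ on $X$. Since $\mathcal E(a_t)\le1$, Lemma A.3 gives $\|\lambda_t\|_1\le n^C$. Define
$$\tilde\xi(t)=\int w(s-t)\,\omega(s)\,\lambda_t(ds).$$

The kernel $w(s-s')-w(s-t)w(s'-t)$ is a conditional covariance, so it is positive semidefinite. So is its product with $\phi(s-s')$. Together with (2) for $M=D$, this gives
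$$\operatorname{Var}\tilde\xi(t)\le\mathcal E_{1+1/\ell}(\lambda_t)\lessapprox\kappa^2,\qquad t\in\beta T_S.$$
Directly from the definition, we also have $|\operatorname{Cov}\{\tilde\xi(s),\tilde\xi(t)\}|\le n^Ce^{-|s-t|^2/(3\ell)}$. Use the first bound for $|s-t|\le L$ and the second otherwise. The result is
$$|\operatorname{Cov}\{\tilde\xi(s),\tilde\xi(t)\}|\lessapprox\kappa^2e^{-|s-t|/L},\qquad s,t\in\beta T_S.$$

Since $\tilde\xi(t)-\omega(t)$ is a linear function of $\omega(X)$, we have $\xi=\tilde\xi-E\{\tilde\xi\mid\omega(X)\}$. Integrals of $\xi$ thus have no larger variance than those of $\tilde\xi$. Let $\mu$ be a positive measure on $\beta T_S$ with mass at most $C$ in every unit cube. Using $2|v(s)v(t)|\le v(s)^2+v(t)^2$, we obtain
$$\operatorname{Var}\int v\,\xi\,d\mu\lessapprox\kappa^2\int v^2d\mu.\tag{8}$$
This applies to Lebesgue measure. By (D), it also applies to the measure $\mu_n$ that gives mass $\beta^p/n$ to each rescaled design point.

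*Step 2: approximation of $f_0$.* Extend $f_0$ to $\mathbb R^p$ and put $\bar f(t)=f_0(t/\beta)$. Let $\Phi$ denote convolution with $\pi^{-p/2}\phi$. Fix an integer $k>\alpha$ and set $u=\sum_{j=0}^{k-1}(I-\Phi)^j\bar f$. Then $|u|\le C$.

The operator $(I-\Phi)^k$ annihilates polynomials of degree below $2k$, and it is convolution with a measure having finite moments of all orders. Taylor's theorem therefore gives
$$|\bar f-\Phi u|=|(I-\Phi)^k\bar f|\le C\beta^{-\alpha}.$$

Let $u_+$ equal $\pi^{-p/2}u$ on $[-L,\beta+L]^p$ and zero elsewhere. On $\beta T$, the function $\phi*u_+$ differs negligibly from $\Phi u$. Let $g$ be the $H$-orthogonal projection of $\phi*u_+$ onto $V_\beta$. Then $\|g\|_H^2\le C\int u_+^2\le C\beta^p$, and
$$\zeta(t):=(\phi*u_+)(t)-g(t)=\operatorname{Cov}\{\xi(t),W\},\qquad W=\int u_+(s)\xi(s)\,ds.$$

By (8), the part of $W$ coming from $\beta T_S$ has variance $\lessapprox\kappa^2\beta^p$. In case (ii) this is all of $W$. In case (i) the remaining region has volume at most $CL\beta^{p-1}$. Replacing $\xi$ by $\omega$ there bounds the variance of the remaining part by $CL\beta^{p-1}$.

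Now $\int\zeta^2d\mu_n=\operatorname{Cov}(\int\zeta\xi\,d\mu_n,W)$. So (8) and the Cauchy–Schwarz inequality give $\int\zeta^2d\mu_n\lessapprox\kappa^2\operatorname{Var}W$. Returning to the original coordinates,
$$\|g-f_0\|_n\lessapprox\beta^{-\alpha}+\kappa^2+\kappa\beta^{-1/2},\tag{9}$$
and the last term is absent in case (ii). The three terms are at most $n^{-r}$ when $r\le r_\alpha$, $r\le2\gamma$ and $r\le r_\partial$, respectively.

*Step 3: contraction.* We use the following standard criterion for Gaussian regression with fixed design (Ghosal and van der Vaart, 2007). Let $\tilde\epsilon_n\le\bar\epsilon_n\to0$ with $n\tilde\epsilon_n^2\to\infty$. Suppose there are sets $\mathcal F_n$ such that
$$\Pi(\|f-f_0\|_n\le\tilde\epsilon_n)\ge e^{-n\tilde\epsilon_n^2},\qquad \frac{-\log\Pi(\mathcal F_n^c)}{n\tilde\epsilon_n^2}\to\infty,\qquad \log N(\bar\epsilon_n,\mathcal F_n,\|\cdot\|_n)\le n\bar\epsilon_n^2,$$
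where $N$ is the covering number. Then $E_{f_0}\Pi(\|f-f_0\|_n>M_n\bar\epsilon_n\mid y)\to0$ whenever $M_n\to\infty$.

Fix $\delta\in(0,r)$, and take $\tilde\epsilon_n=n^{-r+\delta/4}$ and $\bar\epsilon_n=n^{-r+\delta}$.

For $\beta\in[\beta_n,2\beta_n]$, Lemma A.3(i) gives $|X|\lessapprox\beta^p$. The coordinates of $f$ in an orthonormal basis of $V_\beta$ are standard normal, so
$$\Pi(\|f-g\|_H\le1/n\mid\beta)\ge e^{-\|g\|_H^2/2}\,n^{-C|X|}\ge\exp(-n^{1-2r+o(1)}).$$
The interval $[\beta_n,2\beta_n]$ has prior mass at least $e^{-C\beta_n^p}$. With (1) and (9), this verifies the first condition.

Define $B$ by $B^p=n^{1-2r+\delta}$. Let $\mathcal F_n$ consist of all $f\in V_\beta$ with $\beta\le B$ and $\|f\|_H\le n$. Since $|X|=O(n)$, we have $\Pi(\mathcal F_n^c)\le Ce^{-cB^p}+e^{-cn^2}$. This verifies the second condition.

Finally, divide $T$ into $O(B^p)$ cubes of side at most $1/B$. By Lemma A.2(i), every $f\in\mathcal F_n$ is within $1/n$, on each cube, of a polynomial of degree at most $D$ bounded there by $n+1$. Covering these finite-dimensional balls gives
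$$\log N(\bar\epsilon_n,\mathcal F_n,\|\cdot\|_n)\le CB^pD^pL\le n\bar\epsilon_n^2.$$
This verifies the third condition. As $\delta$ is arbitrary, the theorem follows. ∎

### A.6 Proof of Proposition 2.1

Here $\kappa$ is fixed and constants may depend on it. In rescaled coordinates, any two knots satisfy $\kappa^2<1-\phi(s-t)^2\le2|s-t|^2$. The knots are therefore uniformly separated. Suppose that a sequence of functions $g\in V_\beta$ converges to $f_0$ in $L^2(T)$. We pass to subsequences as needed.

If $\beta\to0$, there is eventually only one knot, and its basis function tends to a constant. If $\beta$ has a finite positive limit, the number of knots is bounded and they converge to distinct points. In either case the basis functions converge to linearly independent entire functions, and $f_0$ lies in their span. This contradicts the hypothesis.

Suppose that $\beta\to\infty$, and write $g=\sum_ja_j\phi(\cdot-t_j)$ in rescaled coordinates. The least eigenvalue of a Gaussian kernel matrix has a positive lower bound depending only on the dimension and the separation of the points (Wendland, 2005, Chapter 12). Hence $\sum_ja_j^2\le C\sum_jg(t_j)^2$.

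Choose disjoint cubes $Q_j\subset\beta T$ of a small side $\rho\le1$, with $t_j\in Q_j$. Separation and Gaussian decay give $\sum_j\sup_{Q_j}|\nabla g|^2\le C\sum_ja_j^2$, with $C$ independent of $\rho$. Thus
$$\sum_ja_j^2\le C\rho^{-p}\int_{\beta T}g^2+C\rho^2\sum_ja_j^2.$$
Fixing $\rho$ small enough shows that $\sum_ja_j^2=O(\beta^p)$.

Take a closed ball in the interior of $T$ on which $f_0$ does not vanish. Averaging over this ball, we can choose points $x$ in it such that
$$\sum_j\frac{a_j^2}{(1+|t_j-\beta x|)^{p+1}}=O(1),\qquad \int_{|t|\le1}|g(\beta x+t)-f_0(x+t/\beta)|^2dt\to0.$$
Translate the coefficient measures by $-\beta x$. Along a subsequence they converge vaguely to a measure $a$ carried by a separated set, with polynomially bounded weights. The function $\phi*a$ equals a nonzero constant on the unit ball, and hence everywhere by analyticity.

The Fourier transform of $\phi$ has no zeros. Taking Fourier transforms of tempered distributions therefore shows that $a$ is a nonzero multiple of Lebesgue measure. This is impossible for a measure carried by a separated set. ∎
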